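# Statistical and Computational Thresholds for Regression with Set-Valued Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under subset privacy, each categorical predictor is replaced by a random set containing it, while the response is released unchanged. Subset least squares treats the concealed part of the signal as noise. Since that part takes finitely many values, we ask how accurate the response must be before another estimator can do better. For an additive model with $d$ independent predictors, Gaussian effects, and noise level $\sigma$, there are three regimes. While $\log_2(1/\sigma)$ is below the conditional entropy of the predictors given the sets, subset least squares is optimal, including the constant. Above this entropy, all original records can be reconstructed. Nevertheless, under the learning with errors assumption, subset least squares remains optimal among polynomial-time estimators until $\log_2(1/\sigma)$ reaches $d^{2-o(1)}$. At order $d^2\log d$, a polynomial-time method reconstructs the records. For symmetric designs, we also obtain the exact asymptotic minimax risk, including the noiseless case.

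**Key words and phrases:** computational complexity, minimax risk, regression, set-valued data

## 1. Introduction

A privacy mechanism often protects only some of the variables in a record. In subset privacy (Wang and Ding, 2021), an individual reports a random set containing the true level of each sensitive attribute. If a response, such as a price or a score, is computed from these attributes and reported accurately, it may reveal much of what the sets conceal. This matters both to the analyst and to the individual.

Wang, Ding and Yang (2023) introduced regression with such data and proposed subset least squares, which fits the conditional mean of the response given the sets. Their risk bound has a signal-dependent term that persists as the noise vanishes. They also advised against maximum likelihood, because their implementation was expensive and performed poorly. Yet the likelihood contains information that the conditional mean ignores: given the sets, the response is a finite mixture. It is natural to ask when this information is useful, and when it can be extracted in reasonable time.

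The closest statistical results concern missing covariates. For Gaussian covariates, Wang et al. (2019) proved a lower bound with a signal-dependent term, and Chandrasekher et al. (2020) showed that conditional mean imputation attains its rate unless the noise is exponentially small. See also Risebrow and Berrett (2026). That lower bound holds up to constants and vanishes with the noise. Moreover, the concealed signal in the Gaussian model is itself Gaussian, so there is no discrete structure to exploit.

The closest computational results concern subset sums. With known coefficients, recovering one record is a subset sum problem, which lattice reduction solves at sufficiently high precision (Lagarias and Odlyzko, 1985). Nguyen and Stern (1999) and Coron and Gini (2021) studied a modular version with unknown coefficients. Impagliazzo and Naor (1996) showed that modular subset sums are pseudorandom if they are hard to invert. Vafa and Vaikuntanathan (2025) derived the hardness of Gaussian number partitioning from lattice problems. These works do not give bounds on regression loss.

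In this paper, we locate two thresholds for the additive model. The first, given by a conditional entropy, is where subset least squares ceases to be statistically optimal. The second, at $\log(1/\sigma)=d^{2+o(1)}$, is where it ceases to be optimal among efficient estimators. Below each threshold, no estimator in the corresponding class reduces the loss by any fixed percentage. Above it, an estimator in the class recovers the complete data. Both optimality results extend to interactions of any fixed order. Only the computational lower bounds use a cryptographic assumption.

## 2. Problem Formulation

### 2.1 Model

**Notation.** We write $[p]=\{1,\ldots,p\}$, use $\|\cdot\|$ for the Euclidean and operator norms, and denote total variation distance by $\mathrm{TV}$. Limits are taken as $d\to\infty$. A quantity is *exponentially small* if it is $O(e^{-cd})$ for some $c>0$. It is *negligible* if it decays faster than every power of the dimension.

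Let $\boldsymbol X=(X_1,\ldots,X_d)$ have independent coordinates with common distribution $\boldsymbol w$ on $[p]$. Fix an interaction order $r$, and put $D=\binom dr$ and $N=Dp^r$. The vector $\Gamma(\boldsymbol x)\in\{0,1\}^N$ lists the indicators of the events $\boldsymbol x_J=u$, for $|J|=r$ and $u\in[p]^J$. It has exactly $D$ ones. The model is

$$
Y=f_\theta(\boldsymbol X)+\sigma\epsilon,\qquad f_\theta(\boldsymbol x)=D^{-1/2}\Gamma(\boldsymbol x)^{\mathrm T}\theta,
$$

where $\epsilon$ is an independent standard normal variable. The functions $f_\theta$ form a space of dimension $q=\sum_{j=0}^r\binom dj(p-1)^j$.

**Example 1 (Additive model)** *For $r=1$, we have $f_\theta(\boldsymbol x)=d^{-1/2}\sum_l\theta_{l,x_l}$ and $q=1+d(p-1)$.*

**Example 2 (Quadratic model)** *For $r=2$, the model contains all main effects and pairwise interactions.*

Except in Corollary 1, the effects are drawn once from $\theta\sim\mathcal N(0,I_N)$, and probabilities include this draw. The signal then has unit second moment, so $\log_2(1/\sigma)$ counts the accurate binary digits of the response.

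### 2.2 Subset Generating Process

We use the product mechanism of Wang and Ding (2021). Independently for each predictor,

$$
pr(A_l=a\mid X_l=j)=\mu_a\mathbb 1_{j\in a},\qquad \sum_{a\ni j}\mu_a=1 .
$$

Given $\theta$, we observe $n$ independent copies $(\boldsymbol A_i,Y_i)$ of $(\boldsymbol A,Y)$. The quantities $\boldsymbol w$, $\mu$, and $\sigma$ are known. Let $\widetilde Q=\sum_a\mu_a\mathbf 1_a\mathbf 1_a^{\mathrm T}$, where $\mathbf 1_a$ is the indicator vector of $a$.

Let $X_1'$ be a conditionally independent copy of $X_1$ given $A_1$, and let $T$ be the transition matrix from $X_1$ to $X_1'$. It is self-adjoint in $L^2(\boldsymbol w)$, with quadratic form $g\mapsto E[E\{g(X_1)\mid A_1\}^2]$. If $\boldsymbol w$ is positive and $\widetilde Q$ is invertible, its eigenvalues therefore satisfy $1=\lambda_0\ge\cdots\ge\lambda_{p-1}>0$. The design enters our results through

$$
\gamma=\sum_{j=1}^{p-1}\lambda_j^{-1},\qquad \tau=pr(X_1'=X_1),\qquad h=H(X_1\mid A_1),
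$$

where the entropy is measured in bits.

We call the setting *symmetric* if $\boldsymbol w$ is uniform and $\mu_a$ depends only on $|a|$. Then $\lambda_1,\ldots,\lambda_{p-1}$ have a common value $\rho$, and

$$
\rho=\frac{pE|A_1|^{-1}-1}{p-1},\qquad 1-\tau=(1-1/p)(1-\rho),\qquad h=E\log_2|A_1| .
$$

The following designs are symmetric when $\boldsymbol w$ is uniform.

**Design 1 (Uniform $k$-card design)** *Every reported set has size $k$, where $2\le k<p$. Here $\rho=(p-k)/\{k(p-1)\}$, and $2^{hd}=k^d$ is the number of records compatible with $\boldsymbol A$.*

**Design 2 (Missing predictors)** *The reported set is $\{X_l\}$ with probability $\rho$ and $[p]$ otherwise. Here $h=(1-\rho)\log_2p$.*

## 3. Statistical Limits

The subset least squares estimator $\widehat f$ minimizes $\sum_i[Y_i-E\{g(\boldsymbol X_i)\mid\boldsymbol A_i\}]^2$ over functions $g$ in the model. It is set to zero if the minimizer is not unique. The loss of an estimator $\widetilde f$ of the true function $f$ is

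$$
L_n(\widetilde f)=\sum_{\boldsymbol x}pr(\boldsymbol X=\boldsymbol x)\{\widetilde f(\boldsymbol x)-f(\boldsymbol x)\}^2 .
$$

**Assumption 1 (Design and sample size)** *The quantities $p,r,\boldsymbol w,\mu$ are fixed, all $w_j$ are positive, $\widetilde Q$ is invertible, and $h>0$. The sequence $\sigma=\sigma_d\ge0$ is bounded, $n/(q\log q)\to\infty$, and $\log n=o(d)$.*

The conditions on the design say that it identifies the model and conceals something. The conditions on $n$ allow every polynomial sample size that exceeds $q\log q$ in order. Define

$$
R_n=\frac{q_\mu v}{n},\qquad q_\mu=\sum_{j=0}^r\binom dj\gamma^j,\qquad v=\sigma^2+1-\tau^r .
$$

**Proposition 1** *Under Assumption 1, $L_n(\widehat f)/R_n\to1$ in probability.*

For Design 1, the bound of Wang, Ding and Yang (2023, Theorem 2) contains the factor $\{k(p-1)/(p-k)\}^d$. Proposition 1 shows that no exponential factor is needed in our setting. However, the loss remains of order $q/n$ when $\sigma=0$. We next ask whether it can be reduced.

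**Definition 1 (Loss efficiency)** *Subset least squares is loss efficient in a class of possibly randomized estimators if, for every sequence $\widetilde f$ in the class and every $\alpha>0$,*

$$
pr\{L_n(\widetilde f)\le(1-\alpha)R_n\}\to0 .
$$

Throughout, $\delta\in(0,1)$ is an arbitrary constant.

**Theorem 1** *Under Assumption 1, if $\sigma\ge2^{-(1-\delta)hd}$, subset least squares is loss efficient among all estimators.*

**Theorem 2** *Under Assumption 1, let $r=1$ and $\sigma\le2^{-(1+\delta)hd}$. There is a constant $C$ such that, if $n\ge Cd^2$, a procedure that does not know $\theta$ recovers all of $\boldsymbol X_1,\ldots,\boldsymbol X_n$, except with exponentially small probability.*

After recovery, ordinary least squares has loss $O_p(\sigma^2q/n)$, which is exponentially smaller than $R_n$. Thus the threshold $hd$ is sharp. For Design 1, it is reached when $1/\sigma$ equals the cardinality of the observed set, on the exponential scale.

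Theorem 2 concerns typical coefficients. In the worst case there is no such transition.

**Corollary 1** *Under Assumption 1, consider the symmetric setting with $r=1$, and fix $K>0$. With the supremum taken over nonrandom additive functions,*

$$
\inf_{\widetilde f}\ \sup_{var\{f(\boldsymbol X)\}\le K^2}E\,L_n(\widetilde f)
=\{1+o(1)\}\,\frac{d(p-1)}{\rho n}\,\{\sigma^2+(1-\rho)K^2\}.
$$

*This holds for every bounded sequence of noise levels, including $\sigma=0$.*

For very small $\sigma$, the unfavorable coefficients lie on a fine grid, so that many records share each response value. The proofs of all results are in the supplementary document below.

**Example 1 (Additive model, continued).** *The additive simulation of Wang, Ding and Yang (2023, Tables 1 and 2) has $d=3$, $p=5$, $n=1000$, $\sigma=1$, and signal variance about 2. For $k=2,3,4$, the expression $q_\mu\{\sigma^2+2(1-\rho)\}/n$ gives $0.07$, $0.19$, and $0.55$. Their reported losses are $0.07$, $0.21$, and $0.74$. The comparison is only indicative, since $d$ is small and their population distribution is not uniform.*

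## 4. Computational Limits

The procedure in Theorem 2 uses exhaustive search. We now restrict attention to *efficient* procedures, meaning randomized circuits of size polynomial in $d$ that read polynomially many binary digits of each real input. An efficient estimator outputs the coefficients of a function in the model. This class includes all polynomial-time algorithms.

**Assumption 2 (Learning with errors)** *For every fixed $a\in(0,1)$, the following holds as $k\to\infty$. Let $Q=2^{\lceil k^a\rceil}$, let $H$ be uniform on $\{0,\ldots,Q-1\}^{k\times k}$, and let $z,z'\in\mathbb Z^k$ have independent entries obtained by rounding $\mathcal N(0,k^2)$ variables. Circuits of size polynomial in $k$ have negligible advantage in distinguishing $(H,Hz+z'\bmod Q)$ from a uniform pair.*

This is the standard learning with errors assumption with subexponential modulus, in normal form. It is supported by reductions from worst-case lattice problems with subexponential approximation factors (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017). Its first consequence concerns privacy.

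**Proposition 2** *Under Assumptions 1 and 2, let $\sigma\ge2^{-d^{2-\delta}}$. An efficient procedure given $(\theta,\boldsymbol A,Y)$ outputs $\boldsymbol X$ with negligible probability.*

Failure to recover a record does not by itself rule out a better regression estimate. The next theorem rules this out as well.

**Theorem 3** *Under Assumptions 1 and 2, let $n$ be bounded by a polynomial in $d$, and let $\sigma\ge2^{-d^{2-\delta}}$. Then subset least squares is loss efficient among efficient estimators.*

In particular, no polynomial-time implementation of a likelihood or Bayesian method improves the leading constant in this range. For the additive model, the exponent 2 cannot be increased.

**Theorem 4** *Under Assumption 1, let $r=1$. There is a constant $C$ such that, if $\sigma\le2^{-Cd^2\log d}$, an algorithm that does not know $\theta$ recovers all of $\boldsymbol X_1,\ldots,\boldsymbol X_n$ in time polynomial in $n$ and $d$, except with exponentially small probability.*

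**Reconstruction method.** The algorithm divides the sample into batches of size proportional to $d$. In each batch, it finds approximate integer relations among the responses by lattice reduction. These relations determine the column space of the unobserved design matrix. This step adapts the orthogonal lattice method of Nguyen and Stern (1999).

It remains to identify the columns within that space, which is the costly step in the hidden subset sum problem (Coron and Gini, 2021). Here the reported sets reduce it to linear algebra. Up to scale, the indicator column of level $j$ of predictor $l$ is the only vector in the space that vanishes whenever $j\notin A_{il}$.

Table 1: Best attainable loss in the additive model, for polynomial $n\ge Cd^2$. The starred entry uses Assumption 2.

| $\log_2(1/\sigma)$ | All estimators | Efficient estimators |
|---|---|---|
| At most $(1-\delta)hd$ | $\{1+o_p(1)\}R_n$ | $\{1+o_p(1)\}R_n$ |
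| From $(1+\delta)hd$ to $d^{2-\delta}$ | $O_p(\sigma^2q/n)$ | $\{1+o_p(1)\}R_n$ (∗) |
| At least $Cd^2\log d$ | $O_p(\sigma^2q/n)$ | $O_p(\sigma^2q/n)$ |

## 5. Concluding remarks

With many independent predictors, treating the concealed signal as noise is asymptotically optimal over a wide range of noise levels. In the additive model, the response begins to determine the records at about $hd$ accurate digits. Under Assumption 2, this information cannot be used efficiently until there are about $d^2$ digits.

Two questions remain. Theorems 1 and 3 cover every fixed interaction order, but we have proved matching reconstruction results only for additive models. We have also assumed independent predictors with a known distribution, and it would be useful to know which forms of dependence preserve the thresholds.

## Supplementary Document

Positive constants $c,C$ may change from line to line and do not depend on $d$ or $n$. We take $d$ sufficiently large. By Assumption 1, an exponentially small quantity remains so after multiplication by $n$ or a power of $d$. We repeatedly use $\mathrm{TV}\{\mathcal N(a,\sigma^2),\mathcal N(b,\sigma^2)\}\le|a-b|/\sigma$.

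### S1. Preliminaries and proof of Proposition 1

For fixed $\alpha>0$, define the typical set

$$
\mathcal X_\alpha(\boldsymbol a)=\{\boldsymbol x:2^{-(1+\alpha)hd}\le pr(\boldsymbol x\mid\boldsymbol a)\le2^{-(1-\alpha)hd}\}.
$$

It has at most $2^{(1+\alpha)hd}$ elements. By Hoeffding's inequality, $pr\{\boldsymbol X\notin\mathcal X_\alpha(\boldsymbol A)\}$ is exponentially small.

Put

$$
G=D^{-1/2}\Gamma(\boldsymbol X),\quad m=E(G\mid\boldsymbol A),\quad \xi=\xi(\boldsymbol A,\boldsymbol X)=G-m,\quad e=\xi^{\mathrm T}\theta+\sigma\epsilon .
$$

Then $Y=m^{\mathrm T}\theta+e$, $\|m\|\le1$, $\|\xi\|^2\le2$, and $E\|\xi\|^2=1-\tau^r>0$. Each of the $D$ blocks of $\xi$ has squared norm at most $2/D$, and one predictor affects a fraction $r/d$ of the blocks. The bounded differences inequality gives, for all possible $(\boldsymbol a,\boldsymbol x)$,

$$
\begin{aligned}
pr\{|\|\xi\|^2-(1-\tau^r)|>t\}&\le2e^{-cdt^2},\\
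pr\{|\xi(\boldsymbol a,\boldsymbol x)^{\mathrm T}\xi|>t\mid\boldsymbol A=\boldsymbol a\}&\le2e^{-cdt^2}.
\end{aligned}\tag{S.1}
$$

Let $\psi_0=1,\psi_1,\ldots,\psi_{p-1}$ be orthonormal eigenfunctions of $T$. The products $\prod_l\psi_{j_l}(x_l)$ with at most $r$ nonzero indices form an orthonormal basis $\Psi$ of the model. Write $f_\theta=\Psi^{\mathrm T}\beta$, $\widehat f=\Psi^{\mathrm T}\widehat\beta$, and $\bar\Psi=E\{\Psi(\boldsymbol X)\mid\boldsymbol A\}$. The matrix $\Lambda=E\bar\Psi\bar\Psi^{\mathrm T}$ is diagonal with entries $\prod_l\lambda_{j_l}$. Hence

$$
cI\preceq\Lambda\preceq I,\qquad tr(\Lambda^{-1})=q_\mu\asymp q,\qquad\|\bar\Psi\|^2\le Cq .
$$

For $\widehat\Lambda=n^{-1}\sum_i\bar\Psi_i\bar\Psi_i^{\mathrm T}$, the matrix Bernstein inequality (Tropp, 2012) yields

$$
pr(\|\widehat\Lambda-\Lambda\|>t)\le2q\exp(-cnt^2/q),\qquad0<t\le1. \tag{S.2}
$$

Let $u_i=\Lambda^{-1}\bar\Psi_ie_i$, and let $\bar u$ be their average. When $\widehat\Lambda$ is invertible,

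$$
\widehat\beta-\beta=\widehat\Lambda^{-1}\Lambda\bar u. \tag{S.3}
$$

It therefore suffices to show that $\|\bar u\|^2/R_n\to1$ in probability.

Let $\Sigma_{\boldsymbol A}=E(\xi\xi^{\mathrm T}\mid\boldsymbol A)$ and $v_\theta(\boldsymbol A)=E(e^2\mid\boldsymbol A,\theta)=\sigma^2+\theta^{\mathrm T}\Sigma_{\boldsymbol A}\theta$. Given $\boldsymbol A$, this has mean $\sigma^2+E(\|\xi\|^2\mid\boldsymbol A)$ and variance $2\,tr(\Sigma_{\boldsymbol A}^2)$. By (S.1), the variance is at most $C/d$, and

$$
E\{v_\theta(\boldsymbol A)-v\}^2\le C/d,\qquad E\{v_\theta(\boldsymbol A)^2\mid\boldsymbol A\}\le C .
$$

Consequently,

$$
E(\|u_1\|^2\mid\theta)=q_\mu v+o_p(q),\qquad E\|u_1\|^4\le Cq^2,\qquad E(u_1^{\mathrm T}u_2)^2\le C\,tr(\Lambda^{-2})\le Cq .
$$

Given $\theta$, the $u_i$ are independent and centered. Thus $\sum_i\|u_i\|^2=nq_\mu v+o_p(nq)$ and $\sum_{i\ne j}u_i^{\mathrm T}u_j=O_p(n\sqrt q)$. This proves Proposition 1. The same bounds give $E\|\bar u\|^2=O(R_n)$. ∎

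### S2. Proof of Theorem 1

Random projections are often nearly Gaussian (Diaconis and Freedman, 1984). We first establish a version of this for the score. Let $\dot\ell$ be the gradient in $\theta$ of the log-likelihood of $(\boldsymbol A,Y)$.

**Lemma 1** *There is $c_0>0$ such that $E\|\dot\ell-me/v\|^2\to0$ whenever $\sigma\ge2^{-c_0d}$.*

*Proof.* Let $\mathcal G$ be the sigma-field generated by $(\boldsymbol A,\|\xi\|)$, and put $s^2=\|\xi\|^2+\sigma^2$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal G$, and put $\omega=\xi^{\mathrm T}\xi'/s^2$.

The norm $\|\xi\|$ is a symmetric function of the pairs $(A_l,X_l)$, so it takes at most $d^C$ values. Given $\boldsymbol a$, partition the records into classes $\mathcal C$ by this value. By (S.1),

$$
pr(|\xi^{\mathrm T}\xi'|>t\mid\boldsymbol a)\le\sum_{\mathcal C}\sum_{\boldsymbol x\in\mathcal C}\frac{pr(\boldsymbol x\mid\boldsymbol a)}{pr(\mathcal C\mid\boldsymbol a)}\,2e^{-cdt^2}\le2d^Ce^{-cdt^2}.
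$$

Also, $s^2\ge(1-\tau^r)/2$ except with exponentially small probability. For sufficiently small $c_0$ and $0<t\le1$, we obtain

$$
pr(|\omega|>t)\le d^Ce^{-cdt^2},\qquad1-|\omega|\ge c\sigma^2,\qquad Es^{-4}\le C. \tag{S.4}
$$

Let $F$ be the conditional density of $(\theta,e/s)$ given $\mathcal G$, relative to the standard Gaussian measure on $\mathbb R^{N+1}$. Write $E_0$ for integration against that measure, and $\mathcal L=\Delta-x^{\mathrm T}\nabla$ for its Ornstein–Uhlenbeck operator. By Mehler's formula, $F=E(F_\xi\mid\mathcal G)$, where

$$
F_\xi(\theta,z)=\sum_{j\ge0}(\|\xi\|/s)^j\,H_j(\xi^{\mathrm T}\theta/\|\xi\|)\,H_j(z).
$$

Here the $H_j$ are orthonormal Hermite polynomials, and $F_0=1$. The $j$th term is an eigenfunction of $\mathcal L$ with eigenvalue $-2j$. The $j$th terms for $\xi$ and $\xi'$ have inner product $\omega^j$. Hence

$$
E_0(\mathcal LF)^2=4\sum_{j\ge1}j^2E(\omega^j\mid\mathcal G)\le8E\left\{\frac{|\omega|}{(1-|\omega|)^3}\,\middle|\,\mathcal G\right\}.
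$$

By (S.4), after decreasing $c_0$ if necessary,

$$
E\{E_0(\mathcal LF)^2\}\le C\{d^{-1/4}+pr(|\omega|>d^{-1/4})+\sigma^{-6}pr(|\omega|>1/2)\}\to0. \tag{S.5}
$$

We convert this into an information bound by an integration by parts of the type used by Lions and Villani (1995). Put $\mathcal J=E_0(\|\nabla F\|^4/F^2)$. Gaussian integration by parts for the field $\|\nabla F\|^2\nabla F/F$ gives

$$
\mathcal J=E_0\frac{\|\nabla F\|^2\mathcal LF+2\nabla F^{\mathrm T}(\nabla^2F)\nabla F}{F}\le3\mathcal J^{1/2}\{E_0(\mathcal LF)^2\}^{1/2}.
$$

The inequality uses the Gaussian identity $E_0(\mathcal LF)^2=E_0\,tr\{(\nabla^2F)^2\}+E_0\|\nabla F\|^2$. These integrations are valid because $F$ is a finite positive combination of exponentials of quadratics. Its derivatives are bounded by polynomials times $F$, and $F^2$ times the Gaussian density has Gaussian decay since $\|\xi\|<s$. It follows that

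$$
E_0(\|\nabla F\|^2/F)\le\mathcal J^{1/2}\le3\{E_0(\mathcal LF)^2\}^{1/2}. \tag{S.6}
$$

Given $(\theta,\mathcal G)$, the response has density $s^{-1}\phi(z)F(\theta,z)$, where $z=(y-m^{\mathrm T}\theta)/s$ and $\phi$ is the standard normal density. Its score is

$$
\dot\ell^*=me/s^2+\nabla_\theta\log F-(m/s)\,\partial_z\log F .
$$

By (S.4)–(S.6) and the Cauchy–Schwarz inequality,

$$
E\|\dot\ell^*-me/s^2\|^2\le E\{(1+s^{-2})E_0(\|\nabla F\|^2/F)\}\to0 .
$$

Moreover, $E\|me(s^{-2}-v^{-1})\|^2\le E\{(s^2-v)^2/(s^2v^2)\}\to0$ by (S.1) and (S.4).

Finally, the law of $(\boldsymbol A,\|\xi\|)$ does not depend on $\theta$, so $\dot\ell=E(\dot\ell^*\mid\theta,\boldsymbol A,Y)$. Since $me/v$ is a function of $(\theta,\boldsymbol A,Y)$, Jensen's inequality completes the proof. ∎

**Lemma 2** *If $\sigma\ge2^{-c_0d}$, subset least squares is loss efficient among all estimators.*

*Proof.* We adapt the integration by parts behind the van Trees inequality (Gill and Levit, 1995) to obtain a bound in probability.

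Let $M=E\{G\Psi(\boldsymbol X)^{\mathrm T}\}$, so that $m=M\bar\Psi$ and $\beta=M^{\mathrm T}\theta$. For $g=\Psi^{\mathrm T}b$,

$$
\|Mb\|^2\ge D^{-1}w_{\min}^r\sum_{|J|=r}E[E\{g(\boldsymbol X)\mid\boldsymbol X_J\}^2]\ge D^{-1}w_{\min}^r\|b\|^2 .
$$

The last step holds because every basis function depends on at most $r$ predictors. Therefore $B=(v/n)\Lambda^{-1}(M^{\mathrm T}M)^{-1}M^{\mathrm T}$ satisfies $\|B\|^2\le Cq/n^2$ and $BM=(v/n)\Lambda^{-1}$.

The gradient of the log posterior density is $S=-\theta+\sum_i\dot\ell_i$. Given $\theta$, the remainders in Lemma 1 are independent and centered. Hence

$$
E\|S-(n/v)M\Lambda\bar u\|^2=N+o(n)=o(n),
$$

and so $E\|BS-\bar u\|^2=o(R_n)$. With (S.2) and (S.3), this gives

$$
\|\widehat\beta-\beta-BS\|=o_p(R_n^{1/2}),\qquad E\|BS\|^2=O(R_n). \tag{S.7}
$$

Let $\widetilde\beta$ be the coefficient vector of the projection of $\widetilde f$ on the model. Let $b$ be a unit vector along $\widetilde\beta-\widehat\beta$, or a fixed unit vector if they coincide. Define

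$$
W=b^{\mathrm T}(\widehat\beta-M^{\mathrm T}\theta)/R_n^{1/2},\qquad W'=b^{\mathrm T}BS/R_n^{1/2}.
$$

Condition on the data and the estimator's randomization. The posterior is a finite Gaussian mixture, and integration by parts in $\theta$ gives

$$
E(W'\tanh W)=R_n^{-1}E(b^{\mathrm T}BMb\ \mathrm{sech}^2W)\le C/q .
$$

By (S.7), $W-W'\to0$ in probability and $EW'^2$ is bounded. Thus $E(W'\tanh W')\to0$, so both $W'$ and $W$ tend to zero in probability. Minimizing along the line through $\widehat\beta$ with direction $b$ gives

$$
L_n(\widetilde f)\ge\|\widetilde\beta-\beta\|^2\ge\|\widehat\beta-\beta\|^2-R_nW^2 .
$$

Proposition 1 completes the proof. ∎

To reach the entropy threshold, we use a collision calculation like the one in the leftover hash lemma; compare Impagliazzo and Naor (1996). Let $P_\sigma$ denote the joint law of $(\theta,\boldsymbol A,Y)$.

**Lemma 3** *(a) Fix $b\in(0,h)$. Put $\eta=2^{-bd}$, $t=\lfloor\theta/\eta\rfloor$ coordinatewise, and $I=\Gamma(\boldsymbol X)^{\mathrm T}t$. For every integer $k$,*

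$$
\mathrm{TV}\{(\theta,\boldsymbol A,I),(\theta,\boldsymbol A,I+k)\}\le Ce^{-cd}+d^C(|k|\eta)^{1/2}.
$$

*(b) If $\sigma\ge2^{-(1-\delta)hd}$, then for every $\zeta\ge0$,*

$$
\mathrm{TV}(P_\sigma,P_{\sqrt{\sigma^2+\zeta^2}})\le Ce^{-cd}+d^C\zeta^{1/2}.
$$

*Proof.* (a) Choose $\alpha$ with $(1-\alpha)h>b$, and let $g(y)=pr\{I=y,\boldsymbol X\in\mathcal X_\alpha(\boldsymbol A)\mid\theta,\boldsymbol A\}$. Write $\Delta_{\boldsymbol x\boldsymbol x'}=\{\Gamma(\boldsymbol x)-\Gamma(\boldsymbol x')\}^{\mathrm T}t$. Then

$$
E\sum_y\{g(y)-g(y-k)\}^2
=2E\sum_{\boldsymbol x,\boldsymbol x'\in\mathcal X_\alpha(\boldsymbol A)}pr(\boldsymbol x\mid\boldsymbol A)\,pr(\boldsymbol x'\mid\boldsymbol A)\{pr(\Delta_{\boldsymbol x\boldsymbol x'}=0)-pr(\Delta_{\boldsymbol x\boldsymbol x'}=k)\}.
$$

The diagonal terms contribute at most $2\cdot2^{-(1-\alpha)hd}$. For $\boldsymbol x\ne\boldsymbol x'$, the variable $\Delta_{\boldsymbol x\boldsymbol x'}$ is one coordinate of $t$ plus an independent integer. Its probability mass function is therefore $\eta^2$-Lipschitz, since $|\phi'|\le1$. These terms contribute at most $2|k|\eta^2$.

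On the event $\|\theta\|_\infty\le d$, the support of $g$ has at most $d^C/\eta$ points. This event and typicality of $\boldsymbol X$ fail with exponentially small probability. By the Cauchy–Schwarz inequality, the distance in (a) is at most

$$
Ce^{-cd}+d^C\{2^{-(1-\alpha)hd}/\eta+|k|\eta\}^{1/2},
$$

as required.

(b) Take $b=(1-\delta/2)h$. Replace $f_\theta(\boldsymbol X)$ by $\eta D^{-1/2}I$, and replace the additional noise $\zeta\epsilon'$ by $\eta D^{-1/2}k$, where $k=\lfloor\sqrt D\zeta\epsilon'/\eta\rfloor$. In the presence of $\sigma\epsilon$, these replacements cost at most $C\eta\sqrt D/\sigma$ in total variation, which is exponentially small. Now apply (a) and average over $\epsilon'$. ∎

To prove Theorem 1, take $\zeta=2^{-c_0d}$. The observations are independent given $\theta$. By Lemma 3(b), adding noise of level $\zeta$ therefore changes the joint law of $\theta$ and the whole sample by $o(1)$ in total variation. It changes $R_n$ by a factor $1+o(1)$. Lemma 2 applies to the new experiment, and the theorem follows. ∎

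### S3. Proof of Corollary 1

**Upper bound.** Use $\widehat f$ if $\|\widehat\Lambda-\Lambda\|\le(q\log q/n)^{1/4}$, and use the sample mean of the responses otherwise. By (S.2), the second case has probability $o(q/n)$. Its contribution to the risk is at most $o(q/n)K^2+(K^2+\sigma^2)/n=o(q/n)$.

By (S.3), the first case contributes at most

$$
\{1+o(1)\}\,n^{-1}E\{\|\Lambda^{-1}\bar\Psi\|^2\,var(Y\mid\boldsymbol A)\}.
$$

The first factor inside the expectation is one plus a sum of $d$ independent bounded variables. It has mean $q_\mu=1+d(p-1)/\rho$ and standard deviation $O(\sqrt d)$. The second factor is at most $\sigma^2+pK^2$ and has mean $\sigma^2+(1-\rho)var\{f(\boldsymbol X)\}$. This gives the upper bound uniformly in $f$.

**Lower bound.** Fix $\alpha>0$, and rescale the response so that $K^2=(1+\alpha)(1-1/p)$. By the law of large numbers, $var\{f_\theta(\boldsymbol X)\mid\theta\}\to1-1/p$ in probability. Thus $f_\theta$ belongs to the parameter class with probability tending to one, and

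$$
R_n=n^{-1}q_\mu\{\sigma^2+(1-\rho)K^2/(1+\alpha)\}.
$$

It suffices to bound the minimax risk below by $\{1-o(1)\}R_n$ and then let $\alpha\downarrow0$. Along subsequences with $\sigma\ge2^{-hd/2}$, this follows from Theorem 1.

Otherwise, put $\eta=2^{-hd/2}$ and $\zeta=2^{-hd/4}$, and define $t$ and $I$ as in Lemma 3. Suppose that we observe $Y'=f_\theta(\boldsymbol X)+\zeta\epsilon'$. Jointly with $(\theta,\boldsymbol A)$, the variable $\lfloor\sqrt DY'/\eta\rfloor$ is within total variation $\eta\sqrt D/\zeta$ of $I+\lfloor\sqrt D\zeta\epsilon'/\eta\rfloor$. By Lemma 3(a), it is therefore exponentially close to $I$.

Multiplying by $\eta D^{-1/2}$ and adding noise of level $\sigma$ simulates the entire sample from $f_{\eta t}$, with total variation error $o(1)$. Moreover, $\|f_{\eta t}-f_\theta\|_\infty\le\eta\sqrt D=o(R_n^{1/2})$. Theorem 1 at noise level $\zeta$ now shows that every estimator of $f_{\eta t}$ has loss at least $\{1-o_p(1)\}R_n$. Since $f_{\eta t}$ also belongs to the class with probability tending to one, the lower bound follows. ∎

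### S4. Proof of Theorem 2

By adding noise, we may assume $\sigma=2^{-(1+\delta)hd}$. Let $J$ be $[d]$ or $[d]$ with one element removed, and put $f_J(\boldsymbol x)=d^{-1/2}\sum_{l\in J}\theta_{l,x_l}$. Write $\mathcal X=\mathcal X_{\delta/4}$, using the same defining inequalities for records restricted to $J$. Let $c_1=(1-w_{\max})/4$.

The key fact is that the possible signal values are far from invariant under every translation, even one chosen after seeing $\theta$.

**Lemma 4** *Outside an exponentially small set of $\theta$, for every such $J$ and every $s\in\mathbb R$,*

$$
pr\big[\exists\,\boldsymbol x\in\mathcal X(\boldsymbol A_J)\setminus\{\boldsymbol X_J\}:|f_J(\boldsymbol x)-f_J(\boldsymbol X)-s|\le d^3\sigma\ \big|\ \theta\big]\le1-2c_1. \tag{S.8}
$$

*Proof.* Fix $J$, and restrict $\Gamma$ and $\theta$ accordingly. Put $t=\lceil2/\delta\rceil$, and choose an integer $j_0$ with $3^tw_{\max}^{j_0}\le c_1$.

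On the event in (S.8), take the first such $\boldsymbol x$ in dictionary order, and let $\Delta=\Gamma(\boldsymbol x)-\Gamma(\boldsymbol X)$. If the two records differ in $j$ predictors, then $\Delta$ determines these $j$ coordinates of $\boldsymbol X$. That value of $\Delta$ thus has probability at most $w_{\max}^j$. Call it *short* if $j\le j_0$, and *long* otherwise.

There are polynomially many short vectors. Except with probability $d^C\sigma$ over $\theta$, any two distinct ones satisfy $|(\Delta-\Delta')^{\mathrm T}\theta|>2d^{7/2}\sigma$. For each $s$, at most one short value can then occur, and it contributes at most $w_{\max}=1-4c_1$. If (S.8) fails for some $s$, the long values must consequently have total probability at least $2c_1$.

In that case, draw $t+1$ independent copies of $(\boldsymbol A_J,\boldsymbol X_J)$. An affine space of dimension at most $t$ contains at most $3^t$ vectors with entries in $\{0,\pm1\}$, because it projects injectively on some $t$ coordinates. Each successive copy therefore produces a long vector outside the affine hull of its predecessors with conditional probability at least $c_1$.

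Hence $pr(\mathcal E\mid\theta)\ge c_1^{t+1}$, where $\mathcal E$ is the following event, which does not involve $s$. One can choose a typical record for each copy so that the resulting differences $\Delta_0,\ldots,\Delta_t$ are affinely independent and

$$
|(\Delta_i-\Delta_0)^{\mathrm T}\theta|\le2d^{7/2}\sigma,\qquad i\in[t].
$$

On the other hand, linearly independent integer vectors have Gram determinant at least one. For each fixed choice of records, these $t$ Gaussian variables thus have joint density at most one. A union bound gives

$$
pr(\mathcal E)\le2^{(1+\delta/4)hd(t+1)}(4d^{7/2}\sigma)^t,
$$

which is exponentially small by the choice of $t$. Markov's inequality and a union bound over $J$ finish the proof. ∎

Fix $\theta$ satisfying Lemma 4. Suppose that a function $g$ of $\boldsymbol x_J$ satisfies $\|g-s\|_\infty\le\omega\le2d^2\sigma$ for a constant $s$ with $|s|>\omega+2d\sigma$. We claim that

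$$
\mathrm{TV}\big[\{\boldsymbol A_J,f_J(\boldsymbol X)+\sigma\epsilon\},\{\boldsymbol A_J,f_J(\boldsymbol X)+g(\boldsymbol X_J)+\sigma\epsilon\}\big]\ge c_1. \tag{S.9}
$$

Indeed, consider the event that the response is within $d\sigma$ of $f_J(\boldsymbol x)$ for some typical $\boldsymbol x$. Under the first law it has probability $1-o(1)$. Under the second law, when $|\epsilon|\le d$, it implies $|f_J(\boldsymbol x)-f_J(\boldsymbol X)-s|\le\omega+2d\sigma$. This forces $\boldsymbol x\ne\boldsymbol X_J$, so the probability is at most $1-2c_1+o(1)$ by (S.8).

Let $\Pi_\theta$ be the law of $(\boldsymbol A,Y)$ given $\theta$. We next show that there is $c_2>0$ such that, for every $\theta'$,

$$
\mathrm{TV}(\Pi_\theta,\Pi_{\theta'})\le c_2\quad\Longrightarrow\quad\|f_\theta-f_{\theta'}\|_\infty\le6d^2\sigma. \tag{S.10}
$$

Fix $l$ and put $J=[d]\setminus\{l\}$. Let $\nu_j$ and $\nu_j'$ be the laws of $(\boldsymbol A_J,Y)$ given $X_l=j$ under the two parameters. On the event $A_l=a$, the two joint laws differ by $\mu_a\sum_{j\in a}w_j(\nu_j-\nu_j')$. The vectors $\mathbf 1_a$ with $\mu_a>0$ span $\mathbb R^p$, so $\mathrm{TV}(\nu_j,\nu_j')\le Cc_2$ for every $j$.

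Let $\nu$ and $\nu'$ be the laws of $\{\boldsymbol A_J,f_J(\boldsymbol X)+\sigma\epsilon\}$ under the two parameters, and put $b_{lj}=(\theta_{lj}-\theta'_{lj})/\sqrt d$. We have shown that translating the response in $\nu$ by any $b_{lj}$ brings it within $Cc_2$ of $\nu'$. Translation by $b_{lj}-b_{l1}$ therefore moves $\nu$ by at most $2Cc_2$. For small $c_2$, (S.9) with $\omega=0$ gives $|b_{lj}-b_{l1}|\le2d\sigma$.

It follows that $f_{\theta'}-f_\theta$ is within $2d^2\sigma$ of a constant $s$. Applying (S.9) with $J=[d]$ gives $|s|\le4d^2\sigma$, which proves (S.10).

Now take a grid of mesh $\sigma/d$ in $[-d,d]^N$. It has $e^{O(d^2)}$ points. If $\|\theta\|_\infty\le d$, one of its laws is within $d^{-1/2}$ of $\Pi_\theta$.

Select $\theta'$ from the grid by the minimum distance method (Devroye and Lugosi, 2001, Chapter 6). Its total variation error is at most three times the best error on the grid, plus twice the largest empirical deviation over the sets where one candidate density exceeds another. There are $e^{O(d^2)}$ such sets. By Hoeffding's inequality, if $n\ge Cd^2$, the error is at most $c_2$ except with exponentially small probability.

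Finally, let $\widehat{\boldsymbol X}_i$ minimize $|Y_i-f_{\theta'}(\boldsymbol x)|$ over $\mathcal X(\boldsymbol A_i)$. Suppose that $\boldsymbol X_i$ is typical and $|\epsilon_i|\le d$. By (S.10), an error requires another typical record with $|f_\theta(\boldsymbol x)-f_\theta(\boldsymbol X_i)|\le14d^2\sigma$. Averaged over $\theta$, this event has probability at most $28d^{5/2}\sigma\,2^{(1+\delta/4)hd}$, which is exponentially small. A union bound over $i$ completes the proof. ∎

### S5. Proofs of Proposition 2 and Theorem 3

Every real variable that we pass to a circuit has density bounded by $2^{d^C}$. Computing with polynomially many extra digits therefore changes the digits read only with exponentially small probability. We accordingly describe the reductions in exact arithmetic.

**Proof of Proposition 2.** We use the lossy function method (Micciancio and Peikert, 2013). The passage from vectors to base-$Q$ digits is related to the subset sum construction of Lyubashevsky et al. (2010).

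Suppose that a procedure succeeds with probability at least $d^{-b}$ for some fixed $b$ and infinitely many $d$. Apply Assumption 2 with $k=\lfloor d/\log^2d\rfloor$ and $a=1-\delta/2$. Then $Q^{-k}\le2^{-d}\sigma$. Put $\eta=d^{-b}/(4N)$.

Given $U\in\{0,\ldots,Q-1\}^{k\times N}$, define $u_j=\sum_{i=1}^kU_{ij}Q^{-i}$. Independently generate $t=\lfloor\theta/\eta\rfloor$, a uniform vector $u'\in[0,1)^N$, the pair $(\boldsymbol X,\boldsymbol A)$, and $\epsilon$. Set

$$
\theta^*=\eta(t+u+Q^{-k}u'),\qquad Y^*=\eta D^{-1/2}\Gamma(\boldsymbol X)^{\mathrm T}(t+u)+\sigma\epsilon .
$$

Run the procedure on $(\theta^*,\boldsymbol A,Y^*)$, and accept if it returns $\boldsymbol X$.

Suppose first that $U$ is uniform. Each coordinate of $\theta^*$ has the histogram approximation of $\phi$ with bin width $\eta$ as its density. Thus $\theta^*$ is within total variation $N\eta$ of $\mathcal N(0,I_N)$. Replacing $Y^*$ by $f_{\theta^*}(\boldsymbol X)+\sigma\epsilon$ costs at most $\sqrt DQ^{-k}/\sigma$. The acceptance probability is therefore at least $d^{-b}/2$.

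Suppose instead that $U=HZ+Z'\bmod Q$, where the columns of $Z,Z'\in\mathbb Z^{k\times N}$ are independent copies of $z,z'$. By Assumption 2, applied one column at a time, efficient procedures cannot distinguish this matrix from a uniform one.

Except with negligible probability, the entries of $Z,Z'$ are bounded by $k^2$, and $\|\theta\|_\infty\le d$. Over the integers, we can then write $U=HZ+Z'-QZ''$, with the entries of $Z''$ bounded by $3k^3$. Condition on all generated variables except $\boldsymbol X$, including $\boldsymbol A$ and the procedure's coins. The input now depends on $\boldsymbol X$ only through

$$
t^{\mathrm T}\Gamma(\boldsymbol X),\qquad Z\Gamma(\boldsymbol X),\qquad Z'\Gamma(\boldsymbol X),\qquad Z''\Gamma(\boldsymbol X).
$$

These are $3k+1$ integers of polynomial size. The output therefore belongs to a fixed list of $d^{O(k)}=2^{o(d)}$ records. The conditional law of $\boldsymbol X$ is still $pr(\cdot\mid\boldsymbol A)$, and each record in $\mathcal X_{1/2}(\boldsymbol A)$ has probability at most $2^{-hd/2}$. The acceptance probability is thus negligible, which contradicts Assumption 2. ∎

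We next use the theorem of Goldreich and Levin (1989) in the following form. Let $(\mathcal V,x)$ have any joint distribution with $x\in\{0,1\}^N$, and let $z$ be independent and uniform on $\{0,1\}^N$. Suppose that a circuit predicts $z^{\mathrm T}x\bmod2$ from $(\mathcal V,z)$ with probability at least $1/2+\alpha$. Then a circuit larger by a factor polynomial in $N/\alpha$ recovers $x$ from $\mathcal V$ with probability at least an inverse polynomial in $N/\alpha$.

The following lemma adapts the search-to-decision argument of Impagliazzo and Naor (1996). Their modular setting has an exactly uniform reference law. Here Lemma 3 supplies the required approximate invariance.

**Lemma 5** *Put $\zeta=2^{-hd/2}$ and $\sigma_i^2=\sigma^2+i^2\zeta^2$. Under the conditions of Proposition 2, efficient procedures have negligible advantage in distinguishing $P_{\sigma_0}$ from $P_{\sigma_1}$.*

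*Proof.* Let $a_i$ be the acceptance probability of an efficient test under $P_{\sigma_i}$. Suppose that $a_0-a_1\ge d^{-b}$ infinitely often, reversing the test if necessary. Since $\sigma_1\ge2^{-hd/2}$, Lemma 3(b) shows that $a_i-a_1$ is exponentially small, uniformly for $1\le|i|\le2D$.

We are given $(\theta,\boldsymbol A,Y)\sim P_\sigma$ and a uniform $z\in\{0,1\}^N$. We wish to predict the parity of $j_*=z^{\mathrm T}\Gamma(\boldsymbol X)$. Draw $j$ uniformly from $\{0,\ldots,2D-1\}$ and $g\sim\mathcal N(0,\zeta^2)$. Apply the test to $(\theta',\boldsymbol A,Y')$, where

$$
\theta'=\theta+\sqrt D\,gz,\qquad Y'=Y+gj=f_{\theta'}(\boldsymbol X)+\sigma\epsilon+g(j-j_*).
$$

Output $j\bmod2$ if it accepts, and a fair coin otherwise.

At an exponentially small total variation cost, at most $\sqrt{DN}E|g|$, we may treat $\theta'$ as standard Gaussian and independent of $(g,z,j,\boldsymbol A,\boldsymbol X,\epsilon)$. Since $\Gamma(\boldsymbol X)$ always has $D$ ones, $j_*$ is binomial and independent of $(\boldsymbol A,\boldsymbol X)$. Given $(j,j_*)$, the test then receives a draw from $P_{\sigma_{j-j_*}}$.

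The two parities of $j$ are equally likely, and $j=j_*$ has probability $1/(2D)$. The prediction is therefore correct with probability

$$
\frac12+\frac12E\{(-1)^{j-j_*}a_{j-j_*}\}+O(e^{-cd})=\frac12+\frac{a_0-a_1}{4D}+O(e^{-cd}).
$$

The Goldreich–Levin theorem now recovers $\Gamma(\boldsymbol X)$, and hence $\boldsymbol X$, with nonnegligible probability. This contradicts Proposition 2. ∎

**Proof of Theorem 3.** Given $\theta$, observations at either noise level can be simulated efficiently. Replacing the polynomially many observations one at a time thus extends Lemma 5 to the joint law of $\theta$ and the whole sample.

Suppose that an efficient estimator has loss at most $(1-\alpha)R_n$ with probability bounded away from zero along a subsequence. At noise level $\sigma_1$, Theorem 1 shows that its loss exceeds $(1-\alpha/2)R_n$ with probability tending to one. A test that knows $\theta$ can efficiently compute the loss $\|\widetilde\beta-M^{\mathrm T}\theta\|^2$ to accuracy $o(R_n)$. It therefore distinguishes the two laws, a contradiction. ∎

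### S6. Proof of Theorem 4

Divide the sample into batches of sizes between $C_1d$ and $2C_1d$, for a large constant $C_1$. It suffices to treat one batch, of size $n_0$. Let $V$ be the matrix with rows $\Gamma(\boldsymbol X_i)^{\mathrm T}$. Its column space consists of the vectors $\{g(\boldsymbol X_i)\}_{i\le n_0}$ with $g$ additive.

**Recovering the records from the column space.** We claim that, except with exponentially small probability, the following hold.

1. The matrix $V$ has rank $q$.
2. For each $(l,j)$, every additive function that vanishes at all $\boldsymbol X_i$ with $j\notin A_{il}$ is a multiple of $\mathbb 1_{x_l=j}$.

A nonzero additive function is nonzero at a random record with probability at least $w_{\min}$. This is clear for a constant. Otherwise, condition on all coordinates except one on which the function depends. Each new row therefore increases the rank with probability at least $w_{\min}$, until the rank is $q$.

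For the second claim, expose the observations in order. Consider the space of additive functions vanishing at the exposed records with $j\notin A_{il}$. If its dimension exceeds one, it contains a function $g$ that is not a multiple of $\mathbb 1_{x_l=j}$. By additivity, the restriction of $g$ to $\{x_l=j'\}$ is nonzero for some $j'\ne j$.

The next observation then reduces the dimension with probability at least $w_{j'}(1-\widetilde Q_{jj'})w_{\min}$. This is bounded away from zero, because $\widetilde Q$ is positive definite with unit diagonal. For large $C_1$, a binomial tail bound and a union bound prove both claims.

Consequently, the vectors in the column space that vanish on $\{i:j\notin A_{il}\}$ form a line. Every nonzero vector on it has support $\{i:X_{il}=j\}$. Given the column space, Gaussian elimination thus recovers all records.

**Recovering the column space.** Let $b=\lceil C_2d^2\log d\rceil$, and choose the constant in the theorem so that $\sigma\le2^{-b}$. Put $\bar y_i=\lfloor2^bY_i\rfloor$. Except with exponentially small probability, these integers have polynomially many digits and

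$$
\|\bar y-2^bd^{-1/2}V\theta\|_\infty\le d+1. \tag{S.11}
$$

Consider the lattice $\{(z,z^{\mathrm T}\bar y):z\in\mathbb Z^{n_0}\}$. By Cramer's rule, the kernel of $V^{\mathrm T}$ contains $n_0-q$ linearly independent integer vectors with entries bounded by $q!$. By (S.11), the corresponding lattice vectors have length at most $(d+2)n_0q!$.

The algorithm of Lenstra et al. (1982) computes a reduced basis in polynomial time. By their Proposition 1.12, if a lattice of rank $n_0$ has $t$ independent vectors of length at most $\ell$, the first $t$ reduced basis vectors have length at most $2^{(n_0-1)/2}\ell$. Our first $n_0-q$ basis vectors therefore have length at most

$$
\ell_0=2^{n_0}(d+2)n_0q!=2^{O(d\log d)},
$$

where the implied constant does not depend on $C_2$.

Suppose that one of them has $u=V^{\mathrm T}z\ne0$. By (S.11), the integer vector $u$ satisfies

$$
\|u\|_\infty\le n_0\ell_0,\qquad|u^{\mathrm T}\theta|\le2^{-b}\sqrt d\,(d+2)n_0\ell_0 .
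$$

For each nonzero integer vector $u$, the variable $u^{\mathrm T}\theta$ has density at most one. The probability that any such vector exists is therefore at most

$$
(2n_0\ell_0+1)^N\,2^{1-b}\sqrt d\,(d+2)n_0\ell_0=2^{O(d^2\log d)-b}.
$$

This is exponentially small for large $C_2$. Outside this event, the $z$-parts of the first $n_0-q$ basis vectors span the kernel of $V^{\mathrm T}$. Their orthogonal complement is the column space of $V$. A union bound over the batches completes the proof. ∎
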